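# A Short Convergence Proof for the Kar–Sarkar–Tassiulas Rate Control Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We revisit the rate control algorithm of Kar, Sarkar and Tassiulas, in which a user backs off in proportion to the number of congested links on its path. For synchronous updates, bounded rates and concave utilities of bounded slope, they showed that the rates converge to the optimum under an interior point assumption and suitable diminishing step-sizes. We give a shorter, self-contained proof. It rests on a single linear inequality, valid at every sufficiently small step, for the squared distance to the optimal set plus a small multiple of the total rate. The same inequality covers non-unique optima and gives convergence to a neighborhood of the optimal set for suitably small constant step-sizes. A brief additional argument shows that feasibility can replace the interior point assumption.**

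## I. INTRODUCTION

The bandwidth of a network can be shared by maximizing the sum of the users' utilities subject to the link capacities, as proposed by Kelly [3]. Kar, Sarkar and Tassiulas [1] gave a distributed algorithm for this problem that needs very little feedback. A user whose path is uncongested adjusts its rate along the slope of its utility, with step-size $\alpha_n$. Every other user lowers its rate by $\beta_n$ for each congested link on its path. The main theorem of [1] says that the synchronous algorithm converges to the optimal rates if $\beta_n\to0$, $\alpha_n/\beta_n\to0$ and $\sum\alpha_n=\infty$. It assumes concave utilities of bounded slope on bounded intervals, and an interior point. The proof in [1] treats a unique optimum, and the general case is left to the report [2].

That proof has three stages. First, outside a set of nearly optimal rates, the iterates are shown to move toward a point interior to that set. Second, the set is shown to be visited infinitely often. Third, the excursions between visits are bounded in three cases.

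We replace these stages by one inequality. The observation behind it is that *a small step taken under congestion lowers the total rate by almost $\beta_n$ or more*. We therefore add a small multiple of the total rate to the squared distance from the optimal set. On congested steps, the drop in total rate pays for all error terms. On uncongested steps, the usual subgradient estimate applies. In both cases the resulting function $V$ satisfies

$$V(x^{(n+1)})-2\epsilon\le(1-2\mu\alpha_n)\big(V(x^{(n)})-2\epsilon\big)$$

for large $n$, where $\epsilon>0$ is arbitrary and $V$ and $\mu>0$ depend on $\epsilon$. The theorem follows by iterating this inequality.

Sections II and III recall the problem and the algorithm, and Section IV states the results. Section V compares the two proofs, Section VI reviews related work, and Section VII concludes. Complete proofs are in the Appendix.

## II. PROBLEM STATEMENT

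We keep the notation of [1]. There are finite sets $L$ of links and $S$ of sessions. Link $l$ has capacity $c_l$ and carries the sessions in $S_l$. Unused links play no role, so we take each $S_l$ to be nonempty. The rate $x_s$ of session $s$ lies in $X_s=[b_s,B_s]$, where $0\le b_s\le B_s<\infty$. Its utility $U_s$ is concave and continuous on $X_s$. Put

$$X_S=\prod_{s\in S}X_s,\qquad X=\Big\{x\in X_S:\sum_{s\in S_l}x_s\le c_l\ \ \forall l\in L\Big\}.$$

The problem is

$$\mathbf P:\qquad \max_{x\in X}\ U(x)=\sum_{s\in S}U_s(x_s).$$

Throughout, $\mathbf P$ is feasible, that is, $X\ne\emptyset$. The set $X^*$ of optimal solutions is then nonempty and compact. We write $U^*$ for the optimal value and $\rho(x)$ for the Euclidean distance from $x$ to $X^*$.

## III. THE DISTRIBUTED ALGORITHM

Link $l$ is *congested* at $x$ if $\sum_{s\in S_l}x_s>c_l$. Let $e_s$ be the number of congested links used by session $s$. Let $v_s$ be a subgradient of the concave function $U_s$ at $x_s$, meaning that

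$$U_s(y)\le U_s(x_s)+v_s(y-x_s)\qquad\forall y\in X_s. \tag{1}$$

One step of the algorithm of [1], with step-sizes $\alpha,\beta>0$, takes $x\in X_S$ to the vector $x^+$ given by

$$x_s^+=\begin{cases}[\,x_s+\alpha v_s\,]_{X_s}&\text{if } e_s=0,\\ [\,x_s-\beta e_s\,]_{X_s}&\text{if } e_s>0,\end{cases} \tag{2}$$

where $[\cdot]_{X_s}$ is the projection on $X_s$. Starting from any $x^{(0)}\in X_S$, we obtain $x^{(n+1)}$ from $x^{(n)}$ by applying (2) with step-sizes $\alpha_n,\beta_n>0$. All sessions update simultaneously.

## IV. CONVERGENCE ANALYSIS

### A. Assumptions

*Assumption 1: (Bounded slope)* For each $s$ there is $A_s\in(0,\infty)$ such that $U_s$ has a subgradient with $|v_s|\le A_s$ at every point of $X_s$. The algorithm uses such subgradients.

*Assumption 2: (Interior point)* For every link $l$, the slack $\sigma_l=c_l-\sum_{s\in S_l}b_s$ is positive.

The first assumption is weaker than its counterpart in [1], which also bounds the slopes below by a positive constant. The second is equivalent to the assumption of [1] that some point of $X_S$ satisfies all capacity constraints strictly, because lowering the rates of such a point to the $b_s$ preserves strictness. We require neither a unique optimum nor a feasible starting point.

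### B. Convergence with diminishing step-sizes

Consider step-sizes with

$$\beta_n\to0,\qquad \alpha_n/\beta_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{3}$$

These conditions are equivalent to (4)–(6) of [1]. The following is Theorem 1 of [1], including its extension to non-unique optima.

*Theorem 1:* Under Assumptions 1 and 2, and with step-sizes satisfying (3), $\rho(x^{(n)})\to0$ and $U(x^{(n)})\to U^*$. In particular, if $\mathbf P$ has a unique optimal solution $x^*$, then $x^{(n)}\to x^*$.

### C. Convergence with constant step-sizes

*Theorem 2:* Under Assumptions 1 and 2, for each $\delta>0$ there are $\theta\in(0,\frac12]$, $\mu\in(0,1]$ and $C<\infty$ with the following property. If $\alpha_n=\alpha$ and $\beta_n=\beta$ for all $n$, where $\beta\le\theta$ and $\alpha/\beta\le\theta$, then

$$\rho(x^{(n)})^2\le\delta^2+C(1-2\mu\alpha)^n\qquad\forall n\ge0.$$

Hence $\limsup_n\rho(x^{(n)})\le\delta$. For a unique optimum, this last statement is Theorem 2 of [1].

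### D. Convergence without an interior point

Assumption 2 fails when the minimum rates exactly fill some link. Convergence persists in this case.

*Theorem 3:* Theorems 1 and 2 remain true for every feasible problem $\mathbf P$ satisfying Assumption 1, whether or not Assumption 2 holds.

The proof of Theorem 1 does not depend on this extension.

## V. DISCUSSION

### A. Comparison with the original proof

The descent estimate in [1] holds only outside a set of nearly optimal rates. It is therefore necessary to prove that the iterates return to that set, and then to control them between returns. Our inequality holds on all of $X_S$, so neither step arises. We also need no ball inside the nearly optimal set, since the reference point is just the nearest optimal solution. For the same reason, uniqueness plays no part.

The only non-explicit step in our proof of Theorem 1 is that a positive continuous function on a compact set has a positive lower bound. No theorem on subgradient methods or duality is invoked.

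### B. The role of the feedback

The drop in total rate requires only that $e_s\ge1$ on congested paths. The fact that $e_s$ *counts* the congested links enters once, in (8) below. There it ensures that backing off does not increase the distance to an optimal solution, to first order. This is the step that fails for one-bit feedback, for which [1] gives an example of convergence to non-optimal rates.

## VI. RELATED WORK

The algorithm, Theorem 1, and the limiting statement in Theorem 2 are due to Kar, Sarkar and Tassiulas [1], [2]. Theirs are the only earlier proofs known to us. Our comparison is with the proof printed in [1]; we know [2] only from its abstract and its description in [1]. The algorithm adapts Poljak's method [4] of switching between objective steps and constraint steps.

Switching methods for utility maximization are also analyzed in [5], [6]. There the type of step is chosen for the whole network at once, and the guarantees concern a best or averaged iterate. Those results do not cover (2), in which some sessions increase their rates while others back off.

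Several of our ingredients are familiar. Inequality (7), the use of concavity, and the division into feasible and infeasible steps are standard, and all occur in [1]. Linear recursions for the squared distance under a quadratic growth condition appear in the work of Nedić and Bertsekas [7]. We obtain such a condition up to an additive $\epsilon$ from compactness, a device familiar from the proof of Korovkin's approximation theorem. Adding a small auxiliary term to a quadratic Lyapunov function is also common practice.

When the optimum $x^*$ is unique, our function $V$ differs by a constant from the squared distance to $x^*-\frac t2(1,\dots,1)$. It is thus related to the interior reference point of [1], although this shifted point need not lie in $X_S$. What we contribute is the use of the total rate to obtain one recursion for all steps of (2), and the extension in Theorem 3.

## VII. CONCLUSIONS AND FUTURE WORK

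For synchronous updates and bounded slopes, the convergence results of [1] follow from a single one-step inequality, and they hold without an interior point. We have not treated delayed or asynchronous updates. It would be interesting to know whether the total rate can absorb the errors that these introduce.

## APPENDIX

Write $T(x)=\sum_sx_s$ for the total rate, and put $A=\sum_sA_s$ and $B=\sum_sB_s$. On $X_S$ we have $0\le T\le B$, and any two points are within distance $B$.

*Lemma 1:* Let Assumptions 1 and 2 hold, and let $\epsilon>0$. There are $\mu\in(0,1]$, $t>0$ and $\theta\in(0,\frac12]$ such that $V=\rho^2+tT$ satisfies

$$V(x^+)-2\epsilon\le(1-2\mu\alpha)\big(V(x)-2\epsilon\big) \tag{4}$$

whenever $x\in X_S$, $\beta\le\theta$ and $\alpha/\beta\le\theta$.

*Proof:* On the compact set $\{x\in X:\rho(x)^2\ge\epsilon\}$, the function $(U^*-U)/\rho^2$ is continuous and positive, so it has a lower bound $\mu\in(0,1]$. Consequently

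$$U^*-U(x)\ge\mu\big(\rho(x)^2-\epsilon\big)\qquad\forall x\in X, \tag{5}$$

the right side being negative off that set. Choose

$$t=\frac{\mu\epsilon}{A+B},\qquad \theta\le\min\Big(\frac12,\ \frac tA,\ \min_l\sigma_l\Big). \tag{6}$$

One further bound on $\theta$ is imposed at the end of the proof.

Let $z$ be a point of $X^*$ nearest to $x$. Let $p$ be the step in (2) before projection, so that $p_s=\alpha v_s$ if $e_s=0$ and $p_s=-\beta e_s$ otherwise. Projection on $X_S$ does not increase the distance to $z$, so

$$\rho(x^+)^2\le\|x+p-z\|^2=\rho(x)^2+2(p,x-z)+\|p\|^2. \tag{7}$$

*Case 1: No link is congested.* Here $x\in X$ and $p=\alpha v$. By (1) we have $(v,x-z)\le U(x)-U^*$. Also $\|p\|^2\le A^2\alpha^2\le tA\alpha$, and $T(x^+)\le T(x)+A\alpha$. Thus (7) and (5) give

$$\begin{aligned}V(x^+)-V(x)&\le-2\mu\alpha\big(\rho(x)^2-\epsilon\big)+2tA\alpha\\&=-2\mu\alpha\big(V(x)-\epsilon-tT(x)-tA/\mu\big).\end{aligned}$$

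Since $tT(x)+tA/\mu\le t(A+B)/\mu=\epsilon$, we obtain (4).

*Case 2: Some link $l$ is congested.* Because $z$ is feasible,

$$(e,x-z)=\sum_{k\text{ congested}}\Big(\sum_{s\in S_k}x_s-\sum_{s\in S_k}z_s\Big)\ge0. \tag{8}$$

Hence $(p,x-z)\le AB\alpha$. Moreover, $\|p\|^2\le A^2\alpha^2+|S||L|^2\beta^2$.

Each session on $l$ lowers its rate by at least $\min(\beta,x_s-b_s)$, and

$$\sum_{s\in S_l}(x_s-b_s)\ge\beta, \tag{9}$$

since this sum exceeds $\sigma_l\ge\theta$. Together, these sessions therefore lower their rates by at least $\beta$. The others gain at most $A\alpha$ in total, so $T(x^+)\le T(x)-\beta+A\alpha$.

Combining these bounds with (7), and using $\alpha\le1$ and $V\le B^2+tB$, we get

$$V(x^+)-(1-2\mu\alpha)V(x)\le-t\beta+K(\alpha+\beta^2)\le(2K\theta-t)\beta,$$

where $K=2AB+A^2+|S||L|^2+tA+2(B^2+tB)$. Take $\theta\le t/(2K)$. Then $V(x^+)\le(1-2\mu\alpha)V(x)$, which implies (4). □

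**Proof of Theorem 1:** Fix $\epsilon>0$. By (3), Lemma 1 applies at every step from some index $N$ on. The factors $1-2\mu\alpha_k$ then lie in $(0,1)$, so for $n\ge N$,

$$\rho(x^{(n)})^2\le V(x^{(n)})\le2\epsilon+V(x^{(N)})\prod_{k=N}^{n-1}(1-2\mu\alpha_k). \tag{10}$$

The product tends to $0$ because $\sum\alpha_k=\infty$. As $\epsilon$ is arbitrary, $\rho(x^{(n)})\to0$. Uniform continuity of $U$ on $X_S$ gives $U(x^{(n)})\to U^*$. □

**Proof of Theorem 2:** Apply Lemma 1 with $2\epsilon=\delta^2$. Then (10) holds with $N=0$, and we may take $C=B^2+tB$. □

**Proof of Theorem 3:** It suffices to prove (4) with $3\epsilon$ in place of $2\epsilon$, since the two preceding proofs then apply after rescaling $\epsilon$. Feasibility gives $\sigma_l\ge0$ for all $l$. In (6), take the minimum over the positive $\sigma_l$ only, omitting that term if there are none.

Case 1 did not use Assumption 2, and Case 2 used it only to obtain (9). So (4), and hence its weaker form with $3\epsilon$, holds unless $x\notin X$ and (9) fails at every congested link. In that remaining case, each congested link $l$ satisfies

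$$\sigma_l<\sum_{s\in S_l}(x_s-b_s)<\beta\le\theta,$$

and therefore $\sigma_l=0$. A session $s$ on such a link has $z_s=b_s$ because $z$ is feasible, and $x_s^+=b_s$ because $x_s-b_s<\beta$. Thus every session that backs off lands exactly on $z_s$. It follows that

$$\|x^+-z\|\le\|x+\alpha v-z\|,\qquad T(x^+)\le T(x)+A\alpha,$$

just as in Case 1.

Lowering the rates of these sessions to $b_s$ turns $x$ into a point of $X$, so $x$ is within distance $|S|\theta$ of $X$. Both sides of (5) are uniformly continuous on $X_S$. Hence, if $\theta$ is small enough (independently of $x$), inequality (5) holds at $x$ with $2\epsilon$ in place of $\epsilon$. The computation of Case 1 now gives (4) with $3\epsilon$ in place of $2\epsilon$. □
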